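\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{counter}[thm]{Counterexample}

\newcommand{\PCTL}{\mathsf{PCTL}}
\newcommand{\PS}{\mathsf{PCTL}^{*}}
\newcommand{\BS}{\sim_{\mathsf P}}
\newcommand{\LE}{\sim_{\PS}}
\newcommand{\A}{\mathcal A}
\newcommand{\R}{\mathcal R}
\newcommand{\Pb}{\mathcal P}
\newcommand{\X}{\mathsf X}
\newcommand{\U}{\mathbin{\mathsf U}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Prob}{Prob}

\title{PCTL$^*$ Minimization of Finite Probabilistic Automata:\\
Exact When Strongly Connected, to Any Precision in General}
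\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On probabilistic automata (PAs), strong probabilistic bisimilarity is in general strictly finer than $\PS$ equivalence. Song, Zhang, Godskesen and Nielson described the latter as the limit of a chain of $i$-depth bisimulations, and left algorithms for future work. We prove three results for finite PAs; the algorithmic claims assume rational probabilities. First, $\PS$ equivalence \emph{is} strong probabilistic bisimilarity on strongly connected PAs, and more generally whenever every outcome of an observable random choice can lead to another such choice. It is then decidable in polynomial time. Second, for every finite PA and every $\eps>0$ one can compute a quotient that has no more states than the $\PS$ quotient and preserves all $\PS$ formulas, nested and unbounded ones included, up to a shift of $\eps$ in their thresholds. It is the quotient by $i$-depth bisimilarity for an explicit $i$, polynomial in the input size, $\log(1/\eps)$ and $1/p$, where $p$ is the least positive transition probability. Third, the following are PSPACE-complete: $i$-depth bisimilarity with $i$ in unary, $\PS$ equivalence of acyclic PAs, and approximate $\PS$ equivalence with $\eps$ in binary and $1/p$ in unary.
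\end{abstract}

\section{Introduction}

Probabilistic automata (PAs) \cite{SL} model systems that make both random and nondeterministic choices, and $\PS$ \cite{Aziz,BdA} is a standard language for their properties. Before checking such properties one would like to replace an automaton by the smallest one that satisfies the same formulas. For Kripke structures and Markov chains this is the bisimulation quotient \cite{BCG,Aziz}, which is easy to compute.

For PAs, the strong probabilistic bisimilarity $\BS$ of Segala and Lynch preserves $\PS$ but can separate logically equivalent states. Segala \cite{Segala} asked for a relation that fits the logic exactly. Song, Zhang, Godskesen and Nielson \cite{SZGN} answered with a chain ${\sim_1}\supseteq{\sim_2}\supseteq\cdots$ of $i$-depth bisimilarities whose intersection is the logical equivalence $\LE$. Their practical motive was to build minimal quotients. But although the chain becomes constant on each finite PA, their results do not say when to stop, or what is lost by stopping early.

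A variant of the example in \cite[Fig.~1]{SZGN} shows our starting point. Consider the distributions
\begin{equation}\label{eq:example}
\nu_1=(0.2,\,0.3,\,0.5),\qquad \nu_2=(0.39,\,0.31,\,0.3),\qquad \mu=(0.3,\,0.3,\,0.4)
\end{equation}
over three states $t_1,t_2,t_3$. Let $s$ have transitions to $\nu_1$ and $\nu_2$, and let $r$ have these and one to $\mu$. The states $s$ and $r$ share a label, and every other state is labeled by its name. As $\mu$ is not a convex combination of $\nu_1$ and $\nu_2$, we have $s\not\BS r$. Suppose that a path formula has minimal probability $w_j$ once $t_j$ has been entered. Then $\mu$ lowers the overall minimum precisely when
\begin{equation}\label{eq:window}
w_1<w_3<0.9\,w_1+0.1\,w_2 .
\end{equation}
This needs three different values. If the $t_j$ are absorbing, only $0$ and $1$ are available, and $s\LE r$.

Now let the system restart: each $t_j$ moves to a state $o$, which chooses between $s$ and $r$. Later rounds then supply intermediate values. The formula
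$\X t_2\lor(\X t_3\land\X^4t_1\land\X^7t_1)$
gives $w=(0,1,0.04)$, and its minimal probability is $0.32$ from $s$ but $0.316$ from $r$. Thus the power of the logic depends on which numbers are optimal probabilities of formulas. We call this set the \emph{spectrum} of a state. By estimating spectra we obtain the following results for finite PAs, with rational probabilities where algorithms are concerned.

\begin{itemize}
\item \emph{Completeness} (Theorem~\ref{thm:complete}). On every strongly connected PA, ${\LE}={\BS}$. The same holds whenever the bisimulation quotient has no last random choice, in the sense of Definition~\ref{def:last}. For these PAs the exact $\PS$ quotient is computable in polynomial time.
\item \emph{Minimization to any precision} (Theorem~\ref{thm:approx}). For every PA and $\eps>0$ we give an explicit depth $i$ such that the quotient by $\sim_i$ preserves all of $\PS$ up to $\eps$ in the thresholds. This quotient has no more states than the quotient by $\LE$. The error does not depend on the length, nesting or horizon of the formula.
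\item \emph{Complexity} (Theorem~\ref{thm:pspace}). Deciding $\sim_i$ for unary $i$ is PSPACE-complete. So is deciding $\LE$ on acyclic PAs. So is deciding $\LE$ up to a binary precision $\eps$ on arbitrary PAs, if the inverse of the least positive probability is given in unary.
\end{itemize}
We make no claim about deciding $\LE$ exactly on arbitrary finite PAs.

The second result builds on the mechanism behind the first. Merging two states that behave almost alike is dangerous, because a small error may be repeated along a cycle until it is large. We show that transitions which can be repeated forever are already matched \emph{exactly} by $\sim_i$ for a moderate $i$, and we charge all errors to the other transitions.

\paragraph{Organization of the paper.}
Sections~\ref{sec:pre} and~\ref{sec:pa} fix notation. Section~\ref{sec:spectra} introduces spectra and proves two estimates for them. Sections~\ref{sec:complete}, \ref{sec:approx} and~\ref{sec:complexity} prove the three results above. Section~\ref{sec:related} compares them with earlier work, and Section~\ref{sec:conclusion} concludes.

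\section{Preliminaries}\label{sec:pre}

\paragraph{Distributions.}
For a distribution $\mu$ on a finite set $S$, we write $\supp\mu$ for its support, and $\mu\cdot w=\sum_t\mu(t)w_t$ for $w\in\mathbb R^S$. The Dirac distribution at $t$ is $\delta_t$, and $\conv$ denotes the convex hull. Vectors are ordered coordinatewise. For an equivalence $\R$ on $S$, the class of $s$ is $[s]$, and $\mu_\R$ is the distribution $C\mapsto\sum_{t\in C}\mu(t)$ on $S/\R$.

\paragraph{Gaps.}
Let $W\subseteq[0,1]$ be a finite set containing $0$ and $1$. We write $\gap(W)$ for the largest difference between consecutive elements of $W$. The \emph{neighbors} in $W$ of a number $v\in[0,1]$ are $\max(W\cap[0,v])$ and $\min(W\cap[v,1])$.

\section{Probabilistic automata, $\PS$ and bisimulations}\label{sec:pa}

\subsection{Probabilistic automata and their quotients}

\begin{defi}
A \emph{probabilistic automaton} $\A=(S,\to,s_0,\mathit{AP},L)$ consists of a finite set $S$ of states, a finite set of transitions $s\to\mu$ from states to distributions on $S$, an initial state $s_0$, and a labeling $L\colon S\to2^{\mathit{AP}}$. Every state has at least one transition.
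\end{defi}

The graph of $\A$ has an edge from $s$ to $t$ if $t\in\supp\mu$ for some $s\to\mu$. Reachability and strong connectivity refer to this graph. A state $s$ is \emph{absorbing} if its only transition is $s\to\delta_s$. A PA is \emph{acyclic} if its only cycles are the loops at absorbing states. A \emph{scheduler} $\sigma$ maps each finite sequence of states to a distribution over the transitions of its last state. It induces a measure $\Prob_{\sigma,s}$ on the infinite paths from $s$.

Throughout, $n=|S|$, and $p$ is the least positive transition probability, or $1/2$ if all transitions are Dirac. We call $\A$ \emph{rational} if its probabilities are rational. They are then written in binary, and $D\ge2$ denotes a common denominator of polynomial length.

All equivalences $\R$ on $S$ are assumed to relate only states with equal labels. For a state $s$ and a class $C$, put
\[
\Delta(s)=\{\mu_\R\mid s\to\mu\},\qquad \Delta(C)=\bigcup_{s\in C}\Delta(s).
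\]
The \emph{quotient} $\A/\R$ has the classes as states, the inherited labels, the initial state $[s_0]$, and the transitions $C\to\mu$ for $\mu\in\Delta(C)$. It has at most $n$ states, and its positive probabilities are at least $p$. For $w\in[0,1]^{S/\R}$, put
\[
h_s(w)=\min_{\mu\in\Delta(s)}\mu\cdot w,\qquad
h_C(w)=\min_{\mu\in\Delta(C)}\mu\cdot w=\min_{s\in C}h_s(w).
\]
These functions are monotone in $w$.

\subsection{$\PS$ and logical equivalences}

State formulas $\varphi$ and path formulas $\psi$ of $\PS$ are given by
\[
\varphi::=a\mid\varphi\land\varphi\mid\neg\varphi\mid\Pb_{\rhd q}(\psi),\qquad
\psi::=\varphi\mid\psi\land\psi\mid\neg\psi\mid\X\psi\mid\psi\U\psi ,
\]
where $a\in\mathit{AP}$, ${\rhd}\in\{\ge,>\}$ and $q\in\mathbb R$. Path formulas are read as in LTL, and $s\models\Pb_{\rhd q}(\psi)$ means that $\Prob_{\sigma,s}(\psi)\rhd q$ for all schedulers $\sigma$. Upper bounds are abbreviations; for instance, $\Pb_{\le q}(\psi)$ is $\Pb_{\ge1-q}(\neg\psi)$. We use the standard fact that in a finite PA the infimum over schedulers of the probability of an $\omega$-regular set is attained \cite[Section~10.6]{BK}. The logic $\PCTL$ allows lower and upper bounds on the path formulas $\X\varphi$, $\varphi\U\varphi'$ and $\varphi\U^{\le k}\varphi'$ only.

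We write $s\LE r$ if $s$ and $r$ satisfy the same $\PS$ state formulas. For $i\ge1$, we write $s\sim_i r$ if they satisfy the same formulas without $\U$ in which every path formula has $\X$-depth at most $i$. State subformulas count as depth $0$, so the nesting of $\Pb$ is not limited. Song et al.\ characterize this relation as \emph{strong $i$-depth bisimilarity} \cite[Section~4.3]{SZGN}. Our proofs use only the logical definition, which gives ${\LE}\subseteq{\sim_{i+1}}\subseteq{\sim_i}$.

We measure approximation by shifting thresholds, as is done for modal logic in \cite{DLT,TDZ}.

\begin{defi}\label{def:relax}
For $\eps\in\mathbb R$, the \emph{relaxation} $\theta^\eps$ of a state or path formula $\theta$ is defined by
\[
a^\eps=a,\qquad(\neg\theta)^\eps=\neg(\theta^{-\eps}),\qquad
\Pb_{\rhd q}(\psi)^\eps=\Pb_{\rhd\,q-\eps}(\psi^\eps),
\]
and by letting it commute with $\land$, $\X$ and $\U$. For $\eps\ge0$, two states $s$ and $r$, possibly of different PAs, are \emph{$\eps$-equivalent} if for every $\PS$ state formula $\varphi$,
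\[
s\models\varphi\ \Rightarrow\ r\models\varphi^\eps
\qquad\text{and}\qquad
r\models\varphi\ \Rightarrow\ s\models\varphi^\eps .
\]
\end{defi}

Note that $(\theta^\eps)^{\eps'}=\theta^{\eps+\eps'}$, and that $0$-equivalence is $\PS$ equivalence.

\subsection{Strong probabilistic bisimulation}

\begin{defi}[\cite{SL}]
An equivalence $\R$ is a \emph{strong probabilistic bisimulation} if $\Delta(C)\subseteq\conv\Delta(s)$ for every class $C$ and every $s\in C$. The largest one is denoted by $\BS$.
\end{defi}

From now on, ``bisimulation'' without qualification has this meaning. On rational PAs, $\BS$ is computable in polynomial time \cite{CS}. A bisimulation on $\A/{\BS}$ pulls back to one on $\A$, so the only bisimulation on $\A/{\BS}$ is the identity.

We need a margin by which a transition fails to be matched.

\begin{lem}\label{lem:gamma}
For every PA $\A$ there is $\gamma\in(0,1]$ with the following property. Let $\mu$, and all members of a nonempty set $\mathcal N$, be targets of transitions in some quotient $\A/\R$. If $\mu\notin\conv\mathcal N$, then some $u\in[0,1]^{S/\R}$ satisfies $\nu\cdot u\ge\mu\cdot u+\gamma$ for all $\nu\in\mathcal N$. If $\A$ is rational, one can take $\gamma=((n+1)D)^{-(n+1)}$.
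\end{lem}

\begin{proof}
Maximize $y$ subject to $0\le u\le1$ and $(\nu-\mu)\cdot u\ge y$ for $\nu\in\mathcal N$. A hyperplane strictly separates $\mu$ from $\conv\mathcal N$. Since distributions have total mass $1$, its normal can be shifted by a constant and scaled into the unit cube. So the optimum is positive. There are finitely many choices of $\R$, $\mu$ and $\mathcal N$, so $\gamma$ exists.

In the rational case the program has at most $n+1$ variables, and can be written with integer coefficients of absolute value at most $D$. Its optimum is attained at a vertex, so by Cramer's rule it is at least $1/((n+1)!\,D^{n+1})$.
\end{proof}

We fix such a $\gamma$, taking the explicit value when $\A$ is rational.

\section{Spectra}\label{sec:spectra}

In this section we fix an equivalence $\R$, and let $B,C,C'$ range over its classes.

\subsection{A one-step description of $\sim_i$}

The \emph{trace} of a path $s_0s_1\ldots$ is the sequence $[s_0][s_1]\ldots$\,. For a Borel set $E\subseteq(S/\R)^\omega$, let $\val_s(E)$ be the infimum over schedulers of the probability that a path of $\A$ from $s$ has its trace in $E$. Let $\val_C(E)$ be the infimum of the probability of $E$ from $C$ in $\A/\R$. We say that $E$ has \emph{depth} $k$ if membership in $E$ depends only on positions $0,\dots,k$.

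Put $C^{-1}E=\{x\mid Cx\in E\}$. Conditioning on the first step gives, for $s\in C$,
\begin{equation}\label{eq:bellman}
\val_s(E)=\min_{s\to\mu}\sum_t\mu(t)\val_t(C^{-1}E),\qquad
\val_C(E)=h_C\big((\val_B(C^{-1}E))_B\big).
\end{equation}

\begin{defi}
The \emph{$k$-depth spectrum} of $C$ is $W_C^k=\{\val_C(E)\mid E\text{ has depth }k\}$. The \emph{spectrum} of $C$ is $W_C=\bigcup_kW_C^k$, and $K_C$ is its closure. We put $W^k=\prod_BW_B^k$ and $K=\prod_BK_B$.
\end{defi}

A set of depth $k+1$ can prescribe a separate set of depth $k$ for each class at position $1$. So, as $E$ ranges over the sets of depth $k+1$, the vector $(\val_B(C^{-1}E))_B$ ranges over all of $W^k$. Hence
\begin{equation}\label{eq:spectrum}
W_C^0=\{0,1\},\qquad W_C^{k+1}=h_C(W^k)\supseteq W_C^k .
\end{equation}

\begin{defi}
For $i\ge1$, the equivalence $\R$ is \emph{$i$-stable} if $h_s(w)=h_C(w)$ for all classes $C$, all $s\in C$ and all $w\in W^{i-1}$.
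\end{defi}

\begin{lem}\label{lem:stable}
The following are equivalent:
\begin{enumerate}[\rm(1)]
\item $\R$ is $i$-stable;
\item $\val_s(E)=\val_{[s]}(E)$ for all $s$ and all $E$ of depth $i$;
\item $\val_s(E)=\val_r(E)$ whenever $s\mathrel\R r$ and $E$ has depth $i$.
\end{enumerate}
Moreover, $\sim_i$ is the largest $i$-stable equivalence.
\end{lem}

\begin{proof}
The equality in (2) always holds at depth $0$. Suppose it holds at depth $k<i$. For $E$ of depth $k+1$ and $s\in C$, \eqref{eq:bellman} gives $\val_s(E)=h_s(w)$ and $\val_C(E)=h_C(w)=\min_{r\in C}h_r(w)$ with the same $w\in W^k$, and every $w\in W^k$ arises in this way. By induction on $k$, each of (1) and (3) implies (2). The case $k=i-1$ shows that (2) implies (1). Clearly (2) implies (3).

Since $S$ is finite, each class of $\sim_i$ is defined by a formula of the fragment that induces $\sim_i$. For $\R={\sim_i}$, every set of depth $i$ is therefore defined by a path formula of this fragment, and (3) follows.

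Conversely, let $\R$ satisfy (3). By structural induction, every state formula of the fragment defines a union of classes. Indeed, in $\Pb_{\rhd q}(\psi)$ the formula $\psi$ then defines a set $E$ of traces of depth $i$, and the formula holds at $s$ iff $\val_s(E)\rhd q$. So $\R\subseteq{\sim_i}$.
\end{proof}

The next lemma passes from sets of finite depth to the whole logic.

\begin{lem}\label{lem:transfer}
Let $\eps\ge0$, and suppose that $\val_s(E)\le\val_{[s]}(E)+\eps$ for all $s$ and all $E$ of finite depth. Then every state $s$ of $\A$ is $\eps$-equivalent to the state $[s]$ of $\A/\R$.
\end{lem}

\begin{proof}
Induction with \eqref{eq:bellman} gives $\val_{[s]}(E)\le\val_s(E)$ at finite depth. We first show that
\begin{equation}\label{eq:sandwich}
\val_{[s]}(E)\le\val_s(E)\le\val_{[s]}(E)+\eps
\end{equation}
holds for all Borel sets. Let $\val$ stand for either $\val_s$ or $\val_{[s]}$.

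An open set $E$ is an increasing union of sets $E_k$ of finite depth. Put $v=\lim_k\val(E_k)\le\val(E)$. The schedulers form a product of compact simplices, on which the probability of $E_k$ is continuous. The schedulers that give $E_k$ probability at most $v$ thus form a decreasing sequence of nonempty compact sets. A scheduler in their intersection gives $E$ probability at most $v$. Hence $\val(E)=v$, and \eqref{eq:sandwich} holds for open sets. For a Borel set $E$, outer regularity of each measure gives $\val(E)=\inf\{\val(O)\mid O\supseteq E\text{ open}\}$. This proves \eqref{eq:sandwich}.

We now prove the two implications of Definition~\ref{def:relax} for $s$ and $[s]$, together with the same implications for path formulas between a path and its trace. We use induction on the size of the formula, for all thresholds at once. Atomic propositions and the monotone operators $\land$, $\X$, $\U$ are immediate.

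For negation, let $s\models\neg\varphi$. If $[s]\models\varphi^{-\eps}$, the induction hypothesis would give $s\models\varphi$. Hence $[s]\models(\neg\varphi)^\eps$. The other implication, and negation in path formulas, are treated in the same way.

Let $s\models\Pb_{\rhd q}(\psi)$, and let $E$ be the set defined by $\psi^\eps$ in $\A/\R$. Every path satisfying $\psi$ has its trace in $E$, so $\val_s(E)\rhd q$. By \eqref{eq:sandwich}, $\val_{[s]}(E)\rhd q-\eps$, as required. Conversely, let $[s]\models\Pb_{\rhd q}(\psi)$, and let $E$ be the set defined by $\psi$ in $\A/\R$. Then $\val_s(E)\rhd q$ by \eqref{eq:sandwich}, and every path with trace in $E$ satisfies $\psi^\eps$.
\end{proof}

Taking $\eps=0$ and using Lemma~\ref{lem:stable}, we obtain:

\begin{cor}\label{cor:sound}
If $\R$ is $i$-stable for all $i$, then every $s$ is $\PS$ equivalent to $[s]$, and $\R\subseteq{\LE}$. This applies in particular to $\R={\BS}$.
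\end{cor}

\subsection{Repeated random choices fill the spectrum}

A random choice is irrelevant if the scheduler could have forced each of its outcomes anyway. We give a name to the other ones.

\begin{defi}
In any PA, $t$ is a \emph{sure successor} of $s$ if $s\to\delta_t$. A \emph{sure path} is a path, possibly of length $0$, that always moves to a sure successor. A transition $s\to\mu$ is a \emph{toss} if some state in $\supp\mu$ is not a sure successor of $s$. A set $M$ of states is \emph{lively} if from every state of $M$ a sure path leads to a state that has a toss with support in $M$.
\end{defi}

We apply these notions to $\A/\R$, and use two simple facts.
\begin{enumerate}[(F1)]
\item If $B$ is not a sure successor of $C$, then $\mu(B)\le1-p$ for all $\mu\in\Delta(C)$.
\item If $B$ is a sure successor of $C$, then $W_B^j\subseteq W_C^{j+1}$. Indeed, $h_C(w)=w_B$ when all other coordinates of $w$ are $1$. Consequently $K_B\subseteq K_C$, and $W_{C'}^{j+1}\subseteq W_C^{j+n}$ whenever a sure path leads from $C$ to $C'$.
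\end{enumerate}

\begin{lem}\label{lem:dense}
If $M$ is lively in $\A/\R$, then $\gap(W_C^{kn})\le(1-p)^k$ for all $C\in M$ and $k\ge0$. In particular, $K_C=[0,1]$ for $C\in M$.
\end{lem}

\begin{proof}
Suppose that $\gap(W_B^j)\le g$ for all $B\in M$, and let $C'\to\nu$ be a toss with support in $M$. By (F2) and induction on $k$, it is enough to prove $\gap(W_{C'}^{j+1})\le(1-p)g$.

Assume instead that $a<b$ are consecutive in $W_{C'}^{j+1}$ and $b-a>(1-p)g$. Write $h=h_{C'}$. By \eqref{eq:spectrum}, every $w\in W^j$ satisfies $h(w)\le a$ or $h(w)\ge b$. Define $w^*\in W^j$ by
\[
w^*_B=\begin{cases}
\min\big(W_B^j\cap(a,1]\big)&\text{if $B\in M$ is a sure successor of $C'$,}\\
0&\text{for the other $B\in M$,}\\
1&\text{if $B\notin M$.}
\end{cases}
\]
In the first case $w^*_B\le a+g$. The distribution $\nu$ is supported in $M$ and gives mass at least $p$ to the second case. Therefore $h(w^*)\le\nu\cdot w^*\le(1-p)(a+g)<b$, and so $h(w^*)\le a$.

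Choose a maximal $w\in W^j$ with $w\ge w^*$ and $h(w)\le a$, and choose $\mu\in\Delta(C')$ with $\mu\cdot w=h(w)$. Since $a<1$, some $B$ has $w_B<1$, and this $B$ lies in $M$. Let $w'$ result from raising $w_B$ to the next element of $W_B^j$. By maximality,
\[
b\le h(w')\le\mu\cdot w'\le a+\mu(B)\,g .
\]
Hence $\mu(B)>1-p$. So $\mu=\delta_B$, and $B$ is a sure successor of $C'$. But then $a\ge h(w)=w_B\ge w_B^*>a$, a contradiction.
\end{proof}

\subsection{Bounded depth approximates every spectrum}

Outside lively sets, $K_C$ may have holes and may even be a Cantor set. Nevertheless, each of its points is approached from above at a rate that depends only on $n$ and $p$. The quantity that contracts in the proof is the error multiplied by the length of the gap in which it occurs.

\begin{lem}\label{lem:horizon}
For every class $C$, every $v\in K_C$ and every $k\ge0$, there is $x\in W_C^{kn}$ with $v\le x\le v+(1-p^2)^{k/2}$.
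\end{lem}

\begin{proof}
Since $W_C^{kn}$ is finite, it suffices to treat $v\in W_C$. If $v^-\le v\le v^+$ are the neighbors of $v$ in $W_C^j$, put
\[
z_C^j(v)=(v^+-v)(v^+-v^-).
\]
Let $Z_j$ be the supremum of $z_C^j(v)$ over all $C$ and $v\in W_C$. We have $Z_0\le1$ and $(v^+-v)^2\le Z_j$. So it is enough to prove $Z_{j+n}\le(1-p^2)Z_j$.

Let $v\in W_C$. We may assume $0<v<1$. Among the pairs $(C',m)$ such that a sure path leads from $C$ to $C'$ and $v\in W_{C'}^m$, choose one with $m$ least. Then $m\ge1$. Writing $h=h_{C'}$, we have $v=h(w)=\mu\cdot w$ for some $w\in W^{m-1}$ and $\mu\in\Delta(C')$.

The transition $C'\to\mu$ is a toss. Otherwise every $B\in\supp\mu$ would be a sure successor and so satisfy $w_B\ge h(w)=v$. As these numbers average to $v$, we would get $v=w_B\in W_B^{m-1}$, against the choice of $m$.

By (F2), $z_C^{j+n}(v)\le z_{C'}^{j+1}(v)=(b-v)(b-a)$, where $a\le v\le b$ are the neighbors of $v$ in $W_{C'}^{j+1}$. We may assume $a<v<b$. Let $w_B^-\le w_B\le w_B^+$ be the neighbors of $w_B$ in $W_B^j$. On the set $\prod_B\{w_B^-,w_B^+\}\subseteq W^j$, the function $h$ takes no value in $(a,b)$. Since $h(w^+)\ge v$, we have $h(w^+)\ge b$. Choose a minimal $u$ in this set with $h(u)\ge b$, and put $I=\{B\mid u_B>w_B\}$.

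Let $m_B=\max\{\nu(B)\mid\nu\in\Delta(C')\}$. For $B\in I$, lowering $u_B$ from $w_B^+$ to $w_B^-$ brings $h$ down to at most $a$, by minimality. It changes $h$ by at most $m_B(w_B^+-w_B^-)$. Thus
\[
b-a\le m_B\,(w_B^+-w_B^-)\qquad\text{for all }B\in I.
\]
Moreover,
\[
b-v\le\mu\cdot u-\mu\cdot w\le\sum_{B\in I}\mu(B)\,(w_B^+-w_B).
\]
Multiplying, we get
\[
(b-v)(b-a)\le\sum_{B\in I}\mu(B)\,m_B\,z_B^j(w_B)\le Z_j\sum_B\mu(B)\,m_B .
\]
As $\mu$ is a toss, (F1) gives a class $B$ with $\mu(B)\ge p$ and $m_B\le1-p$. So the last sum is at most $1-p^2$.
\end{proof}

\section{Completeness of strong probabilistic bisimulation}\label{sec:complete}

Put
\[
k_0=\Big\lceil\frac1p\ln\frac2{p\gamma}\Big\rceil,\qquad i_0=nk_0+1 ,
\]
so that $(1-p)^{k_0}<p\gamma/2$. For rational PAs, $i_0=O(n^2p^{-1}\log(nD))$. The following lemma holds in every PA. It says that depth $i_0$ is enough to match exactly all transitions into a lively set.

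\begin{lem}\label{lem:match}
Let $\R$ be $i$-stable with $i\ge i_0$. Let $C\to\mu$ be a transition of $\A/\R$ that is not a toss, or whose support lies in a lively set. Then $\mu\in\conv\Delta(s)$ for every $s\in C$.
\end{lem}

\begin{proof}
Let $B$ be a sure successor of $C$, and let $w$ be $0$ at $B$ and $1$ elsewhere. Then $h_s(w)=h_C(w)=0$, so $\delta_B\in\Delta(s)$. A transition that is not a toss is a convex combination of such $\delta_B$, which settles the first case.

Now let $\supp\mu\subseteq M$ with $M$ lively. Put $\mathcal N=\{\nu\in\Delta(s)\mid\supp\nu\subseteq M\}$, and assume $\mu\notin\conv\mathcal N$. Take $u$ from Lemma~\ref{lem:gamma}, or $u=0$ if $\mathcal N$ is empty. Let $w_B=pu_B/2$ for $B\in M$, and $w_B=1$ otherwise. For $\nu\in\mathcal N$ we have $\nu\cdot w\ge\mu\cdot w+p\gamma/2$. For the other $\nu\in\Delta(s)$ we have $\nu\cdot w\ge p\ge\mu\cdot w+p/2$.

By Lemma~\ref{lem:dense}, we can round $w$ up to some $w'\in W^{nk_0}\subseteq W^{i-1}$, adding at most $(1-p)^{k_0}$ to each coordinate. Then
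\[
h_s(w')\ge h_s(w)\ge\mu\cdot w+p\gamma/2>\mu\cdot w'\ge h_C(w'),
\]
which contradicts $i$-stability.
\end{proof}

A toss between bisimilar states cannot be observed, so we state our hypothesis on the bisimulation quotient.

\begin{defi}\label{def:last}
A PA $\A$ has \emph{no last toss} if, in $\A/{\BS}$, every state in the support of a toss can reach a state that has a toss.
\end{defi}

For rational PAs this can be checked in polynomial time. It holds if every edge of $\A$ lies on a cycle, because the same is then true in $\A/{\BS}$. In particular, it holds for strongly connected PAs and their disjoint unions.

\begin{thm}\label{thm:complete}
Let $\A$ be a finite PA with no last toss, for instance a strongly connected one. Then
\[
{\BS}\;=\;{\LE}\;=\;{\sim_i}\qquad\text{for all }i\ge i_0 .
\]
If $\A$ is also rational, then $\A/{\LE}$ is computable in polynomial time.
\end{thm}

\begin{proof}
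By Corollary~\ref{cor:sound}, ${\BS}\subseteq{\LE}\subseteq{\sim_i}$, and each state is $\PS$ equivalent to its class in $\A/{\BS}$. The numbers $n$, $p$ and $\gamma$ remain valid bounds for this quotient. So we may replace $\A$ by $\A/{\BS}$, and it remains to show that $\R={\sim_i}$ is a bisimulation. By Lemma~\ref{lem:stable}, $\R$ is $i$-stable.

Let $M$ be the set of states of $\A/\R$ that can reach a state with a toss. Let $Y\subseteq S$ be the union of the other classes. Transitions from $Y$ stay in $Y$, and their images in $\A/\R$ are not tosses. By Lemma~\ref{lem:match}, the relation that equals $\R$ on $Y$ and the identity elsewhere is a bisimulation. It is therefore the identity. So $\A$ and $\A/\R$ coincide on $Y$, and no toss of $\A$ can be reached from $Y$.

Let $C\to\mu_\R$ be a toss of $\A/\R$, induced by $s\to\mu$. Then $s\to\mu$ is a toss of $\A$, because $s\to\delta_t$ implies $C\to\delta_{[t]}$. By hypothesis, $\supp\mu$ is disjoint from $Y$. Thus every toss of $\A/\R$ has its support in $M$.

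A shortest path from a state of $M$ to a state with a toss is a sure path, since the earlier states on it have no tosses. Hence $M$ is lively. Lemma~\ref{lem:match} now applies to every transition of $\A/\R$, so $\R$ is a bisimulation. The last statement follows from \cite{CS}.
\end{proof}

Any PA loses its last tosses when a coin runs beside it. Let $\mathcal C$ be the PA with three states, carrying three fresh propositions, in which each state moves to each of the other two with probability $1/2$. In the interleaving $\A\parallel\mathcal C$, a transition moves one component and leaves the other unchanged, and a pair is labeled by the union of the two labels.

\begin{cor}\label{cor:coin}
Let $c$ be a state of $\mathcal C$. For all states $s,r$ of any finite PA, $s\BS r$ iff $(s,c)\LE(r,c)$.
\end{cor}

\begin{proof}
From left to right, use that $\BS$ is preserved by interleaving \cite{SL}, and Corollary~\ref{cor:sound}.

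Conversely, no Dirac transition in the bisimulation quotient of $\A\parallel\mathcal C$ changes the fresh proposition. So the move of $\mathcal C$ is a toss at every state, and Theorem~\ref{thm:complete} gives $(s,c)\BS(r,c)$. A move of the first component keeps the fresh proposition with probability $1$, so it can be matched only by a combination of moves of the first component. Hence $\{(t,t')\mid(t,c)\BS(t',c)\}$ is a bisimulation.
\end{proof}

The absorbing version of the example in the introduction shows that Theorem~\ref{thm:complete} needs a hypothesis on the automaton. The restarting version shows that it needs $\PS$.

\begin{counter}
The restarting automaton built from \eqref{eq:example} is strongly connected and $s\not\BS r$. Yet $s$ and $r$ satisfy the same $\PCTL$ formulas.

We argue by induction on formulas. Let $w_j$ be the optimal probability of the path formula once $t_j$ has been entered. By \eqref{eq:window} and its mirror image for maxima, $\mu$ matters only if $w_3$ lies strictly between $w_1$ and $w_2$. This cannot happen for $\X\varphi$. For a bounded or unbounded until formula, each $w_j$ is $0$, $1$, or a common value $x$ inherited from $o$. So we would need $w=(0,1,x)$ with $0<x<0.1$, or $w=(1,0,x)$ with $0.9<x<1$. In both cases one of $t_1,t_2$ makes the formula true at once and the other makes it false at once. Each transition of $s$ and $r$ gives both of these states probability at least $0.2$. So $x\in\{0,1\}\cup[0.2,0.8]$, and neither case occurs.
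\end{counter}

\section{Minimization to any precision}\label{sec:approx}

We now drop all assumptions on the structure of $\A$. Put $H=(2/p)^n$, and for $0<\eps<1$ put
\[
k(\eps)=\Big\lceil\frac2{p^2}\ln\frac{3H}{p\,\eps}\Big\rceil,\qquad
i(\eps)=\max\{\,i_0,\ n\,k(\eps)+1\,\}.
\]
For rational PAs,
\begin{equation}\label{eq:depth}
i(\eps)=O\Big(\frac n{p^2}\Big(n\log(nD)+\log\frac1\eps\Big)\Big).
\end{equation}

\subsection{End components}

We use end components \cite{deAlfaro} to single out the transitions that can recur. An \emph{end component} of $\A/\R$ is a nonempty set $M$ of states such that each state of $M$ has a transition with support in $M$, and these transitions make $M$ strongly connected. The maximal end components are pairwise disjoint. Let $M(C)$ be the one that contains $C$, or $\emptyset$ if there is none. We call $\mu\in\Delta(C)$ \emph{internal} if $\supp\mu\subseteq M(C)$, and \emph{transient} otherwise.

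The first lemma is a form of the known fact that the expected number of transient steps is bounded.

\begin{lem}\label{lem:potential}
There is a vector $\Phi\in[0,H]^{S/\R}$ such that $\mu\cdot\Phi=\Phi_C$ for all internal $\mu\in\Delta(C)$, and $\mu\cdot\Phi\le\Phi_C-1$ for all transient $\mu\in\Delta(C)$.
\end{lem}

\begin{proof}
Partition $S/\R$ into \emph{blocks}: the maximal end components and the remaining singletons. We claim that in every nonempty family of blocks, some block has no transient transition whose support lies in the union of the family. Otherwise, choose one such transition for each block, and add the internal transitions of these blocks. A bottom strongly connected component of the resulting graph is a union of blocks and is an end component. It contains the source and the support of a chosen transition, so that transition is internal, a contradiction.

By the claim, we can number the blocks $1,2,\dots$ so that every transient transition from block $j$ enters an earlier block with probability at least $p$. There are at most $n$ blocks. On block $j$, put $\Phi_C=H-(2/p)^{n-j}$. The statement on internal transitions is clear. For a transient $\mu$ from block $j$,
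\[
\mu\cdot\Phi\le H-p\,(2/p)^{n-j+1}=H-2\,(2/p)^{n-j}\le\Phi_C-1 .\qedhere
\]
\end{proof}

\begin{lem}\label{lem:internal}
Let $\R$ be $i$-stable with $i\ge i_0$. Let $s\in C$ with $M(C)\ne\emptyset$, and let $w\in K$. Let $x$ be the minimum of $\mu\cdot w$ over the internal $\mu\in\Delta(C)$. Then $x\in K_C$, and $x=\nu\cdot w$ for some internal $\nu\in\Delta(s)$.
\end{lem}

\begin{proof}
Let $\mu$ attain the minimum. Suppose first that some state of $M(C)$ has an internal toss. A shortest path along internal transitions to such a state is a sure path, so $M(C)$ is lively. By Lemma~\ref{lem:dense}, $x\in[0,1]=K_C$.

Otherwise $\mu$ is not a toss, so it is a convex combination of internal Dirac transitions of $C$. Then $x=w_B$ for a sure successor $B$, and $x\in K_B\subseteq K_C$ by (F2).

In both cases, Lemma~\ref{lem:match} writes $\mu$ as a convex combination of members of $\Delta(s)$. Those with positive weight have their support in $\supp\mu$, so they are internal. They therefore all attain the minimum $x$.
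\end{proof}

\subsection{The approximate quotient}

\begin{thm}\label{thm:approx}
Let $\A$ be any finite PA, let $0<\eps<1$, and let $i\ge i(\eps)$.
\begin{enumerate}[\rm(1)]
\item Every state $s$ of $\A$ is $\eps$-equivalent to its class in $\A/{\sim_i}$. In particular, for every $\PS$ formula $\varphi$,
\[
[s]\models\varphi^{-\eps}\quad\Longrightarrow\quad s\models\varphi\quad\Longrightarrow\quad[s]\models\varphi^{\eps}.
\]
\item $\A/{\sim_i}$ has no more states than $\A/{\LE}$. If all states of $\A$ are reachable from $s_0$, it has no more states than any finite PA whose initial state is $\PS$ equivalent to $s_0$.
\end{enumerate}
\end{thm}

\begin{proof}
(1) Let $\R={\sim_i}$, which is $i$-stable. Put $\eta=(1-p^2)^{k(\eps)/2}$ and $\tau=\eta/p$. The choice of $k(\eps)$ gives $3H\tau\le\eps$.

By Lemma~\ref{lem:horizon}, any $w\in K$ can be rounded up to some $w^+\in W^{i-1}$ by adding at most $\eta$ to each coordinate. So for $s\in C$ and $w\in K$,
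\begin{equation}\label{eq:onestep}
h_s(w)\le h_s(w^+)=h_C(w^+)\le h_C(w)+\eta .
\end{equation}
Applying \eqref{eq:onestep} at every step would give an error that grows with the depth. To avoid this, we round values upwards \emph{inside the closed spectrum}. For $v\in K_C$, put
\[
\rho_C(v)=\max\big(K_C\cap[0,v+\tau]\big),\qquad\text{so that}\quad v\le\rho_C(v)\le v+\tau .
\]
With $\Phi$ from Lemma~\ref{lem:potential}, we claim that for all $E$ of finite depth and all $s\in C$,
\begin{equation}\label{eq:claim}
\val_s(E)\le\rho_C(\val_C(E))+2\tau\,\Phi_C .
\end{equation}
The right side is at most $\val_C(E)+\tau+2\tau H\le\val_C(E)+\eps$. So (1) follows from \eqref{eq:claim} and Lemma~\ref{lem:transfer}.

We prove \eqref{eq:claim} by induction on the depth. At depth $0$ we have $\val_s(E)=\val_C(E)$. For the induction step, put
\[
w_B=\val_B(C^{-1}E),\qquad\bar w_B=\rho_B(w_B),\qquad v=\val_C(E)=h_C(w).
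\]
Both $w$ and $\bar w$ lie in $K$. By \eqref{eq:bellman} and the induction hypothesis,
\begin{equation}\label{eq:step}
\val_s(E)\le\nu\cdot\bar w+2\tau\,\nu\cdot\Phi\qquad\text{for every }\nu\in\Delta(s).
\end{equation}
We distinguish two cases.

\emph{Case 1: some internal $\mu\in\Delta(C)$ has $\mu\cdot\bar w\le v+\tau$.}
Lemma~\ref{lem:internal}, applied to $\bar w$, gives an internal $\nu\in\Delta(s)$ with $\nu\cdot\bar w\in K_C\cap[0,v+\tau]$. Hence $\nu\cdot\bar w\le\rho_C(v)$. Since $\nu\cdot\Phi=\Phi_C$, \eqref{eq:step} gives \eqref{eq:claim}.

\emph{Case 2: there is no such internal transition.}
Choose $\mu\in\Delta(C)$ with $\mu\cdot w=v$. Then $\mu\cdot\bar w\le v+\tau$, so $\mu$ is transient and gives $M(C)$ mass at most $1-p$. Let $w'\in K$ agree with $\bar w$ on $M(C)$ and with $w$ elsewhere. Then
\[
h_C(w')\le\mu\cdot w'\le v+(1-p)\tau .
\]
By \eqref{eq:onestep} and $\eta=p\tau$, some $\nu\in\Delta(s)$ has $\nu\cdot w'\le v+\tau$. If $\nu$ were internal, we would have $\nu\cdot\bar w=\nu\cdot w'\le v+\tau$, which is excluded in this case. So $\nu$ is transient. Also $\nu\cdot\bar w\le\nu\cdot w'+\tau\le v+2\tau$. Now \eqref{eq:step} gives
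\[
\val_s(E)\le v+2\tau+2\tau(\Phi_C-1)\le\rho_C(v)+2\tau\,\Phi_C .
\]
This proves \eqref{eq:claim}.

(2) The first statement holds because ${\LE}\subseteq{\sim_i}$. For the second, let $\A'$ be a finite PA whose initial state is equivalent to $s_0$. In the disjoint union of $\A$ and $\A'$, the $\LE$-class of a state $s\in S$ is defined by a formula $\varphi_s$. The state $s_0$ satisfies $\neg\Pb_{\le0}(\mathit{true}\U\varphi_s)$, and hence so does the initial state of $\A'$. Thus $\A'$ has a state in every class that meets $S$.
\end{proof}

\section{Complexity}\label{sec:complexity}

In this section all PAs are rational.

\begin{lem}\label{lem:space}
The relation $\sim_i$ is computable in space polynomial in $i$ and the size of $\A$. If $\A$ is acyclic, then ${\LE}={\sim_n}$.
\end{lem}

\begin{proof}
Fix $\R$. By \eqref{eq:spectrum}, the elements of $W_C^k$ are multiples of $D^{-k}$. To test $x\in W_C^{k+1}$, enumerate all vectors $w$ of such multiples in $[0,1]$, check $h_C(w)=x$, and test each $w_B\in W_B^k$ recursively. The recursion has depth at most $i$ and uses polynomial space per level. So $i$-stability is decidable in polynomial space. By Lemma~\ref{lem:stable}, we obtain $\sim_i$ by enumerating all equivalences and keeping the $i$-stable one with the fewest classes.

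In an acyclic PA, every path is in an absorbing state after $n$ steps. So each set $E$ of traces agrees almost surely with the set $\{x\mid x_0\cdots x_{n}x_n^\omega\in E\}$, which has depth $n$. Hence $\sim_n$ satisfies Lemma~\ref{lem:stable}(3) at all depths, and Corollary~\ref{cor:sound} applies.
\end{proof}

Together with \eqref{eq:depth}, this makes Theorem~\ref{thm:approx} effective.

\begin{cor}
Given a rational PA $\A$ and a rational $\eps\in(0,1)$, a quotient with the two properties in Theorem~\ref{thm:approx} is computable in space polynomial in the input size and $1/p$.
\end{cor}

The problem of \emph{approximate $\PS$ equivalence} has as input a PA, two states $s$ and $r$, a rational $\eps\in(0,1)$ in binary, and $\lceil1/p\rceil$ in unary. The answer must be yes if $s\LE r$, and no if $s$ and $r$ are not $\eps$-equivalent. In the remaining cases either answer is allowed.

\begin{thm}\label{thm:pspace}
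The following problems on rational PAs are PSPACE-complete:
\begin{enumerate}[\rm(1)]
\item deciding $s\sim_i r$, with $i$ given in unary;
\item deciding $s\LE r$ in an acyclic PA;
\item approximate $\PS$ equivalence.
\end{enumerate}
The lower bounds hold for acyclic PAs with $p\ge1/10$.
\end{thm}

\begin{proof}
Lemma~\ref{lem:space} gives the upper bounds for (1) and (2). For (3), compute some $i\ge i(\eps/2)$ of the order given by \eqref{eq:depth}, and answer yes iff $s\sim_i r$. If $s\LE r$, the answer is yes. If the answer is yes, then $s$ and $r$ are both $\eps/2$-equivalent to their common class, so they are $\eps$-equivalent.

For the lower bounds we reduce from \emph{subset-sum games}. In such a game, a universal and an existential player alternately pick a number from given pairs of natural numbers, written in binary. The existential player wins if the picks add up to a target $T$. Deciding whether she has a winning strategy is PSPACE-complete \cite[Lemma~2]{FJ}, building on \cite{Travers}.

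Number the moves $m,\dots,1$ in the order of play, and let $\{A_j^0,A_j^1\}$ be the pair of move $j$. Put $G_0=\{0\}$. Let $G_j$ be the union of $G_{j-1}+A_j^0$ and $G_{j-1}+A_j^1$ if move $j$ is existential, and their intersection if it is universal. The existential player wins iff $T\in G_m$.

\emph{The automaton.} Put
\[
N=100\Big(1+T+\sum_{j,e}A_j^e\Big),\qquad
\kappa=\frac1{4mN20^m},\qquad
\alpha_j^e=\frac3{10}+\frac{A_j^e}{10^jN},\qquad
c_j(t)=\frac13+\frac t{10^jN}.
\]
There are two absorbing states $\top$ and $\bot$, and states $z_0$, $z_j$, $y_j^e$ for $1\le j\le m$ and $e\in\{0,1\}$. All have different labels. The transitions are
\[
z_0\to\tfrac13\delta_\top+\tfrac23\delta_\bot,\qquad
y_j^e\to\tfrac1{10}\delta_{z_{j-1}}+\alpha_j^e\,\delta_\top+(\tfrac9{10}-\alpha_j^e)\,\delta_\bot,
\]
together with two transitions from each $z_j$, $j\ge1$. These go to $\delta_{y_j^0}$ and $\delta_{y_j^1}$ if move $j$ is existential, and to $(\frac12\pm\kappa)\delta_{y_j^0}+(\frac12\mp\kappa)\delta_{y_j^1}$ if it is universal. By \eqref{eq:spectrum}, the spectra are $W_\top=W_\bot=\{0,1\}$, $W_{z_0}=\{0,\frac13,\frac23,1\}$, and
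\begin{align*}
W_{y_j^e}&=\tfrac1{10}W_{z_{j-1}}+\{0,\ \alpha_j^e,\ \tfrac9{10}-\alpha_j^e,\ \tfrac9{10}\},\\
W_{z_j}&=W_{y_j^0}\cup W_{y_j^1}&&\text{(existential move)},\\
W_{z_j}&=\big\{\tfrac12(x+x')-\kappa|x-x'|\ \big|\ x\in W_{y_j^0},\ x'\in W_{y_j^1}\big\}&&\text{(universal move)}.
\end{align*}

\emph{The game is won iff $c:=c_m(T)$ lies in $W_{z_m}$.}
Define sets $V_{z_j}\subseteq W_{z_j}$ and $V_{y_j^e}\subseteq W_{y_j^e}$ by the same recursion, but with $V_{z_j}=V_{y_j^0}\cap V_{y_j^1}$ at universal moves. Let $\Gamma_j$ be the set of integer multiples of $1/(3N20^j)$.

By induction on $j$, each $x\in W_{z_j}$ can be written as $g-d$ with $g\in\Gamma_j$ and $0\le d\le j\kappa$, in such a way that $d=0$ implies $x\in V_{z_j}$. Indeed, passing from $z_{j-1}$ to $y_j^e$ divides $d$ by $10$ and puts $g$ in $2\Gamma_j$. An existential move changes nothing. A universal move averages the two values of $g$ and yields the new defect $\frac12(d+d')+\kappa|x-x'|$, which vanishes only if $d=d'=0$ and $x=x'$.

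Now $c\in\Gamma_m$, and $m\kappa$ is less than the spacing of $\Gamma_m$. So $c\in W_{z_m}$ iff $c\in V_{z_m}$.

For an integer $t$ with $|t|\le N/100$ we have $c_j(t)\in[0.32,0.35]$. Of the four offsets at $y_j^e$, only $\alpha_j^e$ can produce such a number. Since $c_j(t)=\frac1{10}c_{j-1}(t-A_j^e)+\alpha_j^e$, we get
\[
c_j(t)\in V_{y_j^e}\iff c_{j-1}(t-A_j^e)\in V_{z_{j-1}},
\qquad\text{and also}\qquad
c_0(t)\in V_{z_0}\iff t=0 .
\]
Unfolding these equivalences from $t=T$ involves only integers with $|t|\le N/100$, and reproduces the definition of $G_m$. Hence $c\in V_{z_m}$ iff $T\in G_m$.

\emph{The two states.}
All probabilities so far, and $c$, are multiples of $\kappa/3$. Every path from $z_m$ is absorbed within $2m+1$ steps. So $c$ and all elements of $W_{z_m}$ are multiples of $6\xi$, where $\xi=\frac16(\kappa/3)^{2m+1}$. On the coordinates $(z_m,\top,\bot)$, put
\[
\beta=(\tfrac13,\tfrac13,\tfrac13),\qquad\ell=(1,\,-c,\,c-1).
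\]
Add two states $s$ and $r$ with a common fresh label. Both have transitions to $\beta\pm\ell/6$, and $r$ has a further transition to $\beta-\xi\,(0,1,-1)$. The resulting PA is acyclic, has polynomial size, and has $p\ge1/10$.

Let $\R$ identify only $s$ and $r$. No transition enters these states, so the spectra above are unchanged. For a vector $w$ with coordinates in the spectra,
\[
h_s(w)=\beta\cdot w-\tfrac16|\ell\cdot w|,\qquad
h_r(w)=\min\{h_s(w),\ \beta\cdot w-\xi(w_\top-w_\bot)\}.
\]
These differ iff $w_\top=1$, $w_\bot=0$ and $|w_{z_m}-c|<6\xi$. The last condition means $w_{z_m}=c$, and the difference is then $\xi$.

If the existential player loses, $\R$ is thus $i$-stable for all $i$, and $s\LE r$ by Corollary~\ref{cor:sound}. If she wins, some set $E$ of finite depth has $\val_s(E)=\val_r(E)+\xi$. As different classes have different labels, $E$ is defined by a path formula without probabilistic operators. So $s$ and $r$ are not $\xi/2$-equivalent. Since PSPACE is closed under complement, (2) and (3) are PSPACE-hard. By Lemma~\ref{lem:space}, so is (1), with $i=n$.
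\end{proof}

\section{Related work}\label{sec:related}

The closest work is \cite{SZGN}. The relations $\sim_i$, the description of $\LE$ as their intersection, and the pattern of our introductory example come from there. That paper also states that $\BS$ is the coarsest congruence inside $\PCTL$ equivalence, using a context that depends on the two states. Corollary~\ref{cor:coin} shows that for $\PS$ one context serves for all finite PAs.

Bisimulation is known to be complete for temporal logic on finite Kripke structures \cite{BCG}, on Markov chains \cite{Aziz}, and, in its weak form, on alternating automata \cite{DGJP}. In these models no state combines nondeterministic and random choice. Theorem~\ref{thm:complete} allows any such combination and restricts the long-run behavior instead. For qualitative logics, Chatterjee et al.\ \cite{CAFL} show that the logical equivalence of non-alternating systems cannot be computed by local partition refinement.

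The idea that real-valued tests determine the convex hull of the transitions is not new. It underlies the characterizations of bisimilarity by quantitative $\mu$-calculi \cite{AMRS,Mio}, where real values are part of the logic. Song, Zhang and Godskesen \cite{SZG} obtain intermediate values from time bounds, and characterize bisimilarity of continuous-time Markov decision processes by a timed logic $\mathsf{CSL}^*$. Neither resource exists in $\PS$. Lemma~\ref{lem:dense} obtains the values from the automaton itself, by the familiar device of changing one coordinate at a time.

Relations that match transitions separately for each set of states, as $\sim_1$ does, are also studied in \cite{TDZ,BDL}. Tracol, Desharnais and Zhioua \cite{TDZ} give a hardness result for such one-step relations by a reduction from subset sum. Theorem~\ref{thm:pspace} determines the complexity when the depth is part of the input.

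Approximate bisimulations \cite{DLT,TDZ,BMZ,Spork} allow an error in every transition. Such errors can accumulate, and the soundness bound for $\PCTL$ in \cite{BMZ}, for example, depends on the number of steps observed. Theorem~\ref{thm:approx} has a different aim. It merges at least all logically equivalent states, with one error bound for all formulas.

\section{Conclusion and future work}\label{sec:conclusion}

On finite PAs, $\PS$ equivalence can differ from strong probabilistic bisimilarity only in the presence of a last toss. Without one, the classical quotient is already the minimal one. For all finite rational PAs, an explicit member of the chain of \cite{SZGN} gives a computable quotient that is at least as small as the minimal one and is correct to any prescribed precision.

Theorem~\ref{thm:approx} does not bound the index at which the chain becomes constant in general. Our space bound is polynomial in $1/p$ rather than $\log(1/p)$, and our lower bound uses an exponentially small $\eps$. It would be useful to know the complexity when $1/p$ is given in binary, and when $\eps$ is fixed. We have also not treated the logic without next, or simulation preorders.

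\end{document}
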